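# Nonlinear Minimax MSE Estimation With Model Uncertainties: A Polynomial-Time Approximation Scheme Under Arbitrarily Small Tolerances

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a vector of bounded weighted norm in a linear model with Gaussian noise, when the model matrix contains a fixed number $K$ of norm-bounded perturbation blocks. For one block, the best linear estimator is known to solve a semidefinite program. We remove the restriction to linear estimators and ask how closely the minimax mean-squared error (MSE) can be approached in polynomial time.**

**For every $\varepsilon>0$ we construct an estimator whose worst-case MSE is within a factor $1+\varepsilon$ of that of the best estimator of any form. No commutativity, invariance, or conditioning assumption is placed on the matrices. The estimator and the benchmark are evaluated on the same slightly enlarged uncertainty set: the perturbation bound and the noise covariance are allowed a relative error $t$, where $0<t\le\varepsilon$ is selected by the algorithm. The running time is a fixed polynomial in the dimensions, multiplied by a constant that depends only on $\varepsilon$ and $K$. This constant is enormous, so the result concerns complexity rather than practice.**

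**Examples show that the gain over every linear estimator can approach a factor of 4 for one block, and can be of order $K^2$ for $K$ blocks.**

***Index Terms*—Approximation scheme, data uncertainty, minimax estimation, nonlinear estimation, robust estimation.**

## I. Introduction

Many problems in signal processing and statistics call for recovering a deterministic vector $x$ from observations $y=Hx+w$, where $w$ is noise and $H$ is known only approximately. The MSE of an estimator depends on the unknown quantities, so a natural goal is to minimize its largest value over a region of uncertainty.

Eldar, Ben-Tal, and Nemirovski [1] achieved this goal within the class of linear estimators. They showed that if $x$ lies in an ellipsoid and the perturbation of $H$ is bounded in spectral norm, then the best linear estimator solves a semidefinite program (SDP). Linearity is what makes their problem convex and finite-dimensional. Without it, the unknown is an arbitrary function of $y$, and the set of pairs consisting of a signal and its noiseless observation is not convex.

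For known $H$, the cost of linearity has been studied extensively. In diagonal models, linear estimators are asymptotically minimax in the regime of Pinsker [2], and are always within a factor $1.25$ of minimax [3]. For general matrices they are optimal up to a constant on an ellipsoid [4], [5], and up to a logarithm on intersections of ellipsoids [4]. Polynomial-time estimators that are optimal up to polylogarithmic factors are available for certain other convex sets [6]. For structured uncertainty in $H$, linear and polyhedral estimators with computable risk bounds are developed in [7]. None of these results attains the minimax constant on a general instance.

A second line of work computes minimax estimators numerically. Existing guarantees concern a scalar parameter [8], [9], a finite menu of rules together with a worst-case oracle [10], or problems whose oracles become tractable through invariance [11]. We know of no earlier method that approaches the minimax constant in polynomial time for arbitrary matrices, or for uncertain $H$.

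In this paper we give such a method for Gaussian noise and a fixed number of perturbation blocks. It returns an estimator that is $(1+\varepsilon)$-minimax among all estimators, for an uncertainty set within relative distance $\varepsilon$ of the specified one. In this sense, the problem of [1] remains solvable in polynomial time when linearity is dropped. We do not obtain the same guarantee at zero tolerance, and our dependence on $\varepsilon$ is far from practical.

The construction separates the directions in which the observations are very accurate from the rest. The total noise in the accurate directions may be large, but suitable quadratic statistics of these directions are almost deterministic. We maintain a finite list of hypotheses about the signal. By convex duality, either one such statistic refutes a hypothesis, or all the hypotheses are realized by Gaussian priors that look identical in the accurate directions. In the second case we are left with an estimation problem of bounded dimension, which we solve directly. Since that problem can be embedded in the original one, its value is also a lower bound on the minimax MSE.

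Several ingredients are borrowed. Concentrated Gaussian priors are used in [2] and [4], and tests built from quadratic statistics by convex programming are studied in [12]. Our potential argument is of the kind used for weak regularity [13], and our averaging over spectral bands is a form of the shifting technique [14]. We also use a perceptron-type update and the language of statistical queries [15].

Section II formulates the problem and states the results. Section III constructs the estimator when the singular values of the model have a gap. Section IV analyzes it and removes the gap assumption. Section V treats the uncertainty in $H$, and Section VI gives examples.

## II. Minimax MSE Estimation Without the Linearity Constraint

All vectors and matrices are real. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. The integer $N$ bounds all dimensions. Running times count real arithmetic operations, and an eigendecomposition is charged a polynomial cost. Estimators may be randomized. By Jensen's inequality, averaging out the randomization never increases the MSE.

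Consider the model

$$y=\Big(H+\sum_{k=1}^K P_k\Delta_kQ_k\Big)x+w,\qquad w\sim\mathcal N(0,C),\tag{1}$$

where $H$, $P_k$, and $Q_k\ne0$ are known. Given $T\succ0$, $C_w\succ0$, $L>0$, $\rho\ge0$, and a *tolerance* $t\in[0,1/2]$, the unknowns satisfy

$$x^TTx\le L^2,\qquad \|\Delta_k\|\le(1+t)\rho,\qquad (1-t)C_w\preceq C\preceq(1+t)C_w.\tag{2}$$

Let $\mathrm{MSE}_t(\hat x)$ be the supremum of $E|\hat x-x|^2$ over (2), and let $R(t)$ be its infimum over all estimators. The real Gaussian version of the model in [1] has $K=1$, $P_1=Q_1=I$, and $t=0$.

**Theorem 1:** For every $K\ge1$ and $\varepsilon\in(0,1/2]$ there are computable constants $t_0>0$ and $\chi$, and an algorithm, with the following property. Given any instance of (1), the algorithm uses at most $\chi N^{O(1)}$ operations, where the exponent is absolute. It returns a tolerance $t\in[t_0,\varepsilon]$, a number $V$, and an estimator $\hat x$ such that

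$$R(t)\le \mathrm{MSE}_t(\hat x)\le V\le(1+\varepsilon)R(t).\tag{3}$$

The estimator is a linear combination of at most $\chi$ affine functions of $y$. The coefficients depend only on internal randomization and on at most $\chi$ polynomials in $y$ of degree at most two. It can be evaluated in $\chi N^2$ operations.

In particular, $\mathrm{MSE}_0(\hat x)\le(1+\varepsilon)R(\varepsilon)$. An estimator that substantially improves on $\hat x$ in the nominal model must therefore lose that advantage under a relative error of size $\varepsilon$ in $\rho$ or $C_w$.

### A. Formulation With Quadratic Constraints

We derive Theorem 1 from a result on general, possibly nonconvex, quadratic constraints. Suppose that $y=A\theta+w$ with $w\sim\mathcal N(0,C)$, and that $B\theta$ is to be estimated. We fix the scale by assuming that a matrix $G_0$ is given with

$$\|B-G_0A\|\le1,\qquad\|G_0\|_F\le1.\tag{4}$$

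For symmetric matrices $S_1,\dots,S_J$ of norm at most one and numbers $h_j\ge0$, define

$$\Theta_\gamma=\{\theta:|\theta|^2\le1+\gamma,\ \theta^TS_j\theta\le h_j+\gamma\ \ \forall j\},\qquad \mathcal C_\gamma=\{C:\|C-I\|\le\gamma\}.$$

Constraints with $h_j\ge1$ are redundant and are discarded. Let $r(\gamma)$ be the minimax MSE over $\Theta_\gamma\times\mathcal C_\gamma$. The estimator $G_0y$ shows that $r(\gamma)\le3$ for $\gamma\le1/2$.

**Theorem 2:** Assume (4). For every $J$ and $\gamma\in(0,1/2]$ there are computable constants $\eta>0$ and $\chi$, and an algorithm using $\chi N^{O(1)}$ operations, that returns an estimator $f$ and a number $V$ with

$$\sup_{\theta\in\Theta_0,\ C\in\mathcal C_\eta}E|f(y)-B\theta|^2\le V\le r(\gamma)+\gamma.\tag{5}$$

The estimator has the form described in Theorem 1.

### B. Clipping and Gaussian Bounds

For $\kappa\ge1$, let $\Pi_\kappa$ be the projection onto the ball of radius $\kappa$. For all vectors $g$ and $p$,

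$$|\Pi_\kappa g-p|^2\le|g-p|^2+4|p|^4/\kappa^2,\qquad|\Pi_\kappa g-p|^2\le2\kappa^2+2|p|^2.\tag{6}$$

The first bound follows from nonexpansiveness if $|p|\le\kappa$, and from $|\Pi_\kappa g-p|\le2|p|$ otherwise. If $E|p|^4=O(1)$, then an event of probability $\alpha$ contributes at most

$$O(\kappa^2\alpha+\sqrt\alpha)\tag{7}$$

to the clipped MSE. By coupling, (7) also bounds the effect of changing the joint law by $\alpha$ in total variation (TV), provided both laws satisfy the moment condition.

To *clip an estimator* $f$ means to replace it by $G_0y+\Pi_\kappa(f-G_0y)$. For $|\theta|\le2$ and $C\in\mathcal C_{1/2}$, this raises the MSE by $O(\kappa^{-2})$ and makes it $O(\kappa^2)$.

We use two standard facts about Gaussian vectors. The first is the Poincaré inequality $\operatorname{Var}\phi(\xi)\le\|\operatorname{Cov}\xi\|\,E|\nabla\phi(\xi)|^2$ [16]. The second is that the TV distance between $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ is at most $|x-x'|/\sigma$.

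## III. Minimax MSE Estimator for Separated Singular Values

The main step is the following special case of Theorem 2.

**Proposition 1:** For every $J$, $\gamma\in(0,1/2]$, and $M\ge1$ there is a computable $M'>M$ such that Theorem 2 holds for all $A$ with no singular value in $(M,M')$. Here $\eta$ and $\chi$ may also depend on $M$.

In the proof of this proposition, $O(\cdot)$ hides computable constants that depend only on $J,\gamma,M$. We use a small parameter $\tau\le\gamma/8$ and put $\kappa=\tau^{-1/12}$. A quantity is called *bounded* if it has a computable bound in terms of $J,\gamma,M,\tau$. Such a bound does not involve $N$, the matrices, $M'$, or $\eta$. We choose $M'$ and $\eta\le\tau$ last, so they may depend on all bounded quantities.

### A. Decomposition of the Observations

In the singular bases of $A$, split $\theta$, $y$, and $w$ into a high part, corresponding to singular values at least $M'$, and a low part containing everything else. Then $\|A_l\|\le M$ and $\|A_h^{-1}\|\le1/M'$. Let $G$ be the block of $G_0$ that acts on $y_h$, and define

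$$\begin{aligned}u&=y_l=a+w_l,\qquad a=A_l\theta_l,\\ z&=A_h^{-1}y_h=\theta_h+A_h^{-1}w_h,\\ p&=B\theta-Gy_h=B_1\theta-Gw_h.\end{aligned}\tag{8}$$

By (4), $\|B_1\|\le1+M$. Estimating $B\theta$ from $y$ is equivalent to estimating $p$ from $(u,z)$.

We work with the compact convex set

$$\mathcal M=\{\mu=(\bar\theta,X,C):X\succeq\bar\theta\bar\theta^T,\ \operatorname{Tr}X\le1,\ C\in\mathcal C_\tau\}.$$

Under $\mu$, the vectors $\theta\sim\mathcal N(\bar\theta,X-\bar\theta\bar\theta^T)$ and $w\sim\mathcal N(0,C)$ are independent. The expectation $E_\mu$ of a polynomial of degree at most two in $(\theta,w)$ is affine in $\mu$, and $E_\mu|p|^4=O(1)$. The true parameters $\theta\in\Theta_0$ and $C\in\mathcal C_\eta$ correspond to the point $\mu_*=(\theta,\theta\theta^T,C)$. We write $E_*$ for its expectation.

We measure the *size* of functions of $z$ as follows.

- An affine map $f_0+F_1z$ into the space of $p$ has size $\max\{|f_0|,\|F_1\|,\|F_1A_h^{-1}\|_F\}$.
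- For an affine map into the space of $u$, the Frobenius norm is replaced by the nuclear norm.
- A quadratic $\phi=z^TDz+2g^Tz+\phi_0$ has size $\max\{|\phi_0|,|g|,\|D\|,\|A_h^{-1}DA_h^{-1}\|_*\}$.

The inner product of two maps of size at most $\Lambda$ is a quadratic of size at most $\Lambda^2$. If $\phi$ has size at most $\Lambda$, then

$$|E_\mu\phi|\le6\Lambda\quad(\mu\in\mathcal M),\qquad\operatorname{Var}_*\phi\le48\Lambda^2/M'^2.\tag{9}$$

The first bound is immediate. The second is the Poincaré inequality in $w_h$, together with $\|A_h^{-1}DA_h^{-1}\|_F^2\le\Lambda^2/M'^2$.

To *query* $\phi$ with accuracy $\alpha$, draw a fresh variable $\varsigma$ uniformly from $[0,1)$ and compute $\alpha\lfloor\phi(z)/\alpha+\varsigma\rfloor$. Truncate the answer to the multiples of $\alpha$ of modulus at most $6\Lambda+\alpha$. The *ideal answer* uses $E_*\phi$ in place of $\phi(z)$, and is within $\alpha$ of $E_*\phi$. By (9), the two answers differ with probability at most $7\Lambda/(\alpha M')$.

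The algorithm will make a bounded number of queries, with bounded $\Lambda$ and $1/\alpha$. Its *ideal run* is the run that receives the ideal answers. Given the variables $\varsigma$, the ideal run is deterministic. A union bound along that run shows that, for large $M'$, the actual run agrees with it with probability at least $1-\tau$.

### B. Types and Tests

The algorithm proceeds through $\lceil\tau^{-2}\rceil$ *levels*. A level starts with two *dictionaries* $U=U(z)$ and $F=F(z)$. These are matrices with $d$ columns, each column being an affine map of size at most $\Lambda$ into the space of $u$ or of $p$, respectively. Here $d$ and $\Lambda\ge1$ are bounded. Initially each dictionary is a single zero column.

Define

$$\Gamma=E_*U^TU+\tau I,\quad\Phi=E_*F^TF+\tau I,\quad b_*=\Gamma^{-1}E_*U^Ta,\quad c_*=\Phi^{-1}E_*F^Tp.$$

The vectors $b_*$ and $c_*$ minimize

$$\Psi_1(b)=E_*|a-Ub|^2+\tau|b|^2,\qquad\Psi_2(c)=E_*|p-Fc|^2+\tau|c|^2.\tag{10}$$

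Comparison with zero coefficients shows that $|b_*|$ and $|c_*|$ are $O(\tau^{-1/2})$, and that the *potential* $\Psi=\Psi_1(b_*)+\Psi_2(c_*)$ is $O(1)$.

By querying the entries of $U^TU$ and $F^TF$ we obtain symmetric estimates $\hat\Gamma$ and $\hat\Phi$ of $\Gamma$ and $\Phi$. A *type* is a point $s=(b,c,q)$ of a finite grid that covers the possible values of $(b_*,c_*,E_*|p|^2)$. The *true type* is the grid point nearest to this triple.

The matrices $\Gamma$, $\Phi$ and their inverses are bounded. We can therefore fix the accuracy and the mesh, both with bounded reciprocals, so that in the ideal run the true type satisfies

$$\begin{gathered}\|\hat\Gamma-\Gamma\|\le\tau/2,\qquad\|\hat\Phi-\Phi\|\le\tau/2,\qquad|q-E_*|p|^2|\le\tau,\\ \Psi_1(b)\le\Psi_1(b_*)+\tau,\qquad\Psi_2(c)\le\Psi_2(c_*)+\tau,\\ |\hat\Phi c-\Phi c_*|\le\tau^2,\qquad \mathrm{TV}\big(\mathcal N(\hat\Gamma b,\hat\Gamma),\mathcal N(\Gamma b_*,\Gamma)\big)\le\tau.\end{gathered}\tag{11}$$

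Set $\delta=\tau^3/(10^4M^2d^2\Lambda^4)$. A *candidate* is a pair $(s,v)$, where $s$ is a type and $v$ is a vector in the space of $\theta$ with $|v|\le\sqrt{2/\delta}$. To each candidate we attach four families of polynomials, called its *tests*.

1) $\mathcal T_1$ is the convex hull of $0$ and the following polynomials, where $e$ ranges over unit vectors:
$$\frac{\theta^TS_j\theta-h_j}{\tau},\qquad\frac{q-|p|^2}{\tau},$$
$$1+\frac{12}{\tau}\Big(|Ue|^2-e^T\hat\Gamma e+\frac\tau2\Big),\qquad1+\frac{12}{\tau}\Big(|Fe|^2-e^T\hat\Phi e+\frac\tau2\Big).$$

2) $\mathcal T_2$ consists of $(\theta-v)^TZ(\theta-v)/\delta$, where $Z\succeq0$ and $\operatorname{Tr}Z\le1$.

3) $\mathcal T_3$ consists of $\big(|u-Ub|^2-|u-Ub-U'|^2\big)/(3\tau)$, where $U'$ is any affine function of $z$.

4) $\mathcal T_4$ consists of $\big(|p-Fc|^2-|p-Fc-F'|^2\big)/(3\tau)$, where $F'$ is any affine function of $z$.

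A test $\psi$ *fails* under $\mu$ if $E_\mu\psi>1$. By (11), in the ideal run no test in $\mathcal T_1$ for the true type fails under $\mu_*$.

A list of candidates is *realizable* if there are points $\mu_i\in\mathcal M$, one for each candidate, that induce the same law of $z$ and satisfy $E_{\mu_i}\psi\le4$ for every test $\psi$ of candidate $i$. Gaussian conditional expectations are affine. Hence, if candidate $i$ is $((b,c,q),v)$, then under $\mu_i$

$$\begin{gathered}E\theta^TS_j\theta\le h_j+4\tau,\qquad q\le E|p|^2+4\tau,\qquad\operatorname{Cov}\theta\preceq4\delta I,\\ EU^TU\preceq\hat\Gamma-\tfrac\tau4I,\qquad EF^TF\preceq\hat\Phi-\tfrac\tau4I,\\ E\big|E[u|z]-Ub\big|^2\le12\tau,\qquad E\big|E[p|z]-Fc\big|^2\le12\tau.\end{gathered}\tag{12}$$

The next lemma is proved in the Appendix.

**Lemma 1:** Given a list of a bounded number $n_0$ of candidates, an algorithm using a bounded multiple of $N^{O(1)}$ operations does one of the following.

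1) It correctly declares the list realizable.

2) For each candidate $i$, it returns one test from each of the four families and a quadratic $\phi_i(z)$, with $\sum_i\phi_i=0$. If none of these four tests fails under $\mu\in\mathcal M$, then $E_\mu\phi_i\ge1/n_0$. The quadratics $\phi_i$, and the maps $U_i'$ and $F_i'$ appearing in the tests, have bounded size.

### C. Construction of the Estimator

At each level, begin with the list of all candidates $(s,0)$, and assign them depth zero. Repeat the following steps until the list is empty or is declared realizable.

1) Apply Lemma 1. If it returns quadratics, query them with accuracy $1/(4n_0)$, and select the candidate $i=(s,v)$ with the smallest answer.

2) Remove this candidate, and record its maps $U_i'$ and $F_i'$.

3) Let $j$ be its depth, and let $Z_i$ be the matrix in its second test. If $j+1\le2/\delta$, insert the candidates $(s,v\pm\sqrt{\delta/2}\,e)$ at depth $j+1$. Here $e$ runs over those vectors of an orthonormal eigenbasis of $Z_i$ whose eigenvalue is at least $\delta/2$.

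Each candidate has at most $4/\delta$ children, and the depth is at most $2/\delta$. The number of steps is therefore bounded. At the end of the level, the recorded maps are appended to the dictionaries for use at the next level. By induction, $d$ and $\Lambda$ remain bounded.

Suppose that the final list is nonempty, and hence realizable. For its types $s=(b,c,q)$, define

$$\ell_s(\hat c)=q-2\hat c^T\hat\Phi c+\hat c^T\hat\Phi\hat c,$$

and consider the $d$-dimensional problem

$$\mathrm{val}=\inf_{\hat c(\cdot)}\ \max_s\ E_{\omega\sim\mathcal N(\hat\Gamma b,\hat\Gamma)}\ \ell_s(\hat c(\omega)).\tag{13}$$

The infimum is over rules that satisfy $\hat c^T\hat\Phi\hat c\le\kappa^2$.

By (12), $\hat\Gamma$ and $\hat\Phi$ are at least $\tau I/4$, so all the data of (13) are bounded. The Gaussian densities in (13) are approximated in $L^1$ by step functions on a bounded number of cubes. Restricting $\hat c$ to be constant on these cubes, and zero outside them, gives a convex program of bounded dimension. We can thus compute $\mathrm{val}$, and a rule attaining it, to accuracy $\tau$ in a bounded number of operations.

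With an independent $\zeta\sim\mathcal N(0,I)$, the estimate of $p$ at this level is

$$\hat p=\Pi_\kappa\big(F(z)\hat c(\omega)\big),\qquad\omega=U(z)^Tu+\sqrt\tau\,\zeta.\tag{14}$$

If the list is empty, we set $\hat p=0$. The estimator $f$ is $Gy_h$ plus the average of $\hat p$ over all levels.

Every query has a bounded number of possible answers. The whole decision tree therefore has bounded size and can be computed before $y$ is observed. Let $V_0$ be the maximum of zero and all the values (13) occurring in this tree.

The estimator has the form required in Theorem 2. Indeed, the coordinates of $\omega$ are quadratic in $y$ apart from $\zeta$, and the scaling factor in a projection $\Pi_\kappa$ is determined by inner products of affine functions of $y$.

## IV. Worst-Case MSE of the Estimator

The proof of Proposition 1 has two parts. We show that the MSE of $f$ is at most $V_0+O(\tau^{1/6})$, and that $V_0\le r(\gamma)+O(\tau^{1/6})$. We then deduce Theorem 2.

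### A. Upper Bound on the MSE

Fix $\theta\in\Theta_0$ and $C\in\mathcal C_\eta$. By (7), replacing the actual query answers by the ideal ones changes the MSE by $O(\tau^{1/6})$. We therefore analyze the ideal run, conditionally on the variables $\varsigma$.

Since $\sum_i\phi_i=0$, some $\phi_i$ has nonpositive expectation. The candidate selected in step 1 thus has $E_*\phi_i\le1/(2n_0)$. By Lemma 1, *one of the four tests of every removed candidate fails under $\mu_*$*.

Call a level *bad* if it removes a candidate of the true type whose third or fourth test fails. Otherwise call it *good*.

*1) Few levels are bad.* Suppose that the fourth test fails, and let $c$ belong to the true type. In the enlarged dictionary, use the coefficients $c$ on the old columns and the coefficient one on $F'$. The criterion (10) becomes

$$E_*|p-Fc-F'|^2+\tau|c|^2+\tau<\Psi_2(c)-2\tau\le\Psi_2(c_*)-\tau.$$

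If the third test fails, the same calculation applies to $\Psi_1$, with an additional term $2E_*\langle w_l,U'\rangle$. The modulus of this term is at most $2\eta$ times the size of $U'$, and hence at most $\tau/2$ for small $\eta$.

Thus each bad level lowers $\Psi$ by at least $\tau/2$. The potential never increases, so there are $O(1/\tau)$ bad levels. They form a fraction $O(\tau)$ of all levels, and contribute $O(\kappa^2\tau)$ to the average MSE.

*2) At a good level, the true type survives.* We claim that the list always contains a candidate $(s,v)$ of the true type whose depth $j$ satisfies

$$|\theta-v|^2\le1-j\delta/2.\tag{15}$$

This holds initially. If such a candidate is removed, its second test must fail, so that $(\theta-v)^TZ(\theta-v)>\delta$. The eigenvalues of $Z$ below $\delta/2$ contribute at most $\delta/2$. Since $\operatorname{Tr}Z\le1$, one of the remaining eigenvectors satisfies $\langle e,\theta-v\rangle^2>\delta/2$.

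For the appropriate sign, $v'=v\pm\sqrt{\delta/2}\,e$ then satisfies $|\theta-v'|^2\le|\theta-v|^2-\delta/2$. This proves (15) at depth $j+1$. It also forces $j+1\le2/\delta$, so the child was indeed inserted.

*3) At a good level, the estimate is accurate.* Let $s=(b,c,q)$ be the true type. Put $\bar U=U(\theta_h)$, and write $w_l=C_{lh}C_{hh}^{-1}w_h+w'$. The vector $w'$ is independent of $w_h$, and its covariance is $I+O(\eta)$. We have

$$U^Tu-\bar U^T(a+w')=(U-\bar U)^Ta+(U-\bar U)^Tw_l+\bar U^TC_{lh}C_{hh}^{-1}w_h.\tag{16}$$

Each column of $U-\bar U$ has the form $Yw_h$, where $\|Y\|_*\le\Lambda$ and $\|Y\|\le\Lambda/M'$. Hence $\|Y\|_F^2\le\Lambda^2/M'$. The variable $w_l^TYw_h$ has mean of modulus at most $\eta\Lambda$, and variance $O(\|Y\|_F^2)$. It follows that the $L^2$ norm of (16) is at most a bounded multiple of $\eta+M'^{-1/2}$.

The vector $\bar U^T(a+w')+\sqrt\tau\zeta$ is Gaussian and independent of $w_h$. Its mean is $\Gamma b_*$, and its covariance tends to $\Gamma$, uniformly over the instances, as $\eta\to0$ and $M'\to\infty$. Moreover, the presence of $\sqrt\tau\zeta$ converts the $L^2$ bound on (16) into a TV bound.

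Together with (11), this shows that for suitable $\eta$ and $M'$ the pair $(w_h,\omega)$ is within TV distance $2\tau$ of $(w_h,\omega^\circ)$. Here $\omega^\circ\sim\mathcal N(\hat\Gamma b,\hat\Gamma)$ is independent of $w_h$. Note that both $z$ and $p$ are functions of $w_h$.

For a fixed $\hat c$ with $\hat c^T\hat\Phi\hat c\le\kappa^2$, we have $|\hat c|\le\kappa\sqrt{2/\tau}$, so (11) gives

$$E_*|p-F\hat c|^2=E_*|p|^2-2\hat c^T\Phi c_*+\hat c^T(\Phi-\tau I)\hat c\le\ell_s(\hat c)+O(\tau).$$

We apply this with $\hat c=\hat c(\omega^\circ)$. Since $s$ is in the final list, (6) and (7) yield $E_*|\hat p-p|^2\le\mathrm{val}+O(\tau^{1/6})$. Averaging over the levels and using convexity,

$$E_*|f-B\theta|^2\le V_0+O(\tau^{1/6}).\tag{17}$$

### B. Lower Bound on the Minimax MSE

Take any realizable final list in the decision tree, with its points $\mu_i$. Let $f^\circ$ be a deterministic estimator whose MSE is at most $r(\gamma)+\tau$ on $\Theta_\gamma\times\mathcal C_\gamma$. Define

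$$g(u,z)=\Pi_\kappa\big(f^\circ(y)-Gy_h\big).$$

We will convert $g$ into a rule for (13).

*1) Equalizing the conditional covariances.* Fix a candidate $i$, of type $s=(b,c,q)$. Since $C\succeq(1-\tau)I$ under $\mu_i$, we can write $u=w^0+u^1$, where $w^0\sim\mathcal N(0,(1-\tau)I)$ is independent of $(u^1,z,p)$. By (12) and $4M^2\delta\le\tau$,

$$(1-\tau)I\preceq\operatorname{Cov}(u|z)\preceq\operatorname{Cov}(u)\preceq(1+2\tau)I.$$

Add to $w_l$ an independent centered Gaussian vector with covariance $(1+2\tau)I-\operatorname{Cov}(u|z)$, and absorb it into $u^1$. Denote expectation in the resulting model by $E_i$. The noise covariance now lies in $\mathcal C_{4\tau}\subset\mathcal C_\gamma$. The relations (12) are unchanged, and

$$\operatorname{Cov}(u|z)=(1+2\tau)I,\qquad\operatorname{Cov}(u^1|z)=3\tau I.$$

Consequently,

$$E_i\big|E_i[p|u,z]-E_i[p|z]\big|^2\le\|\operatorname{Cov}(p,u^1|z)\|_F^2\le3\tau E_i|p|^2=O(\tau).\tag{18}$$

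*2) The priors are nearly feasible.* By (12) and the Poincaré inequality, each of $|\theta|^2$ and $\theta^TS_j\theta$ has variance at most $16\delta$. Their means exceed the bounds defining $\Theta_0$ by at most $4\tau\le\gamma/2$. Thus $\theta\notin\Theta_\gamma$ with probability $O(\tau)$. Since $\theta$ and $w$ are independent, (6) and (7) give

$$E_i|g-p|^2\le r(\gamma)+O(\tau^{1/6}).\tag{19}$$

We may assume $M'^{-2}\le\delta$, so that $\|\operatorname{Cov}z\|\le6\delta$. By the Poincaré inequality and (9), each entry of $U^TU$ then has variance at most $144\Lambda^4\delta$. Chebyshev's inequality, (12), and the choice of $\delta$ imply

$$\Pr\{U^TU\preceq\hat\Gamma\}\ge1-\tau.\tag{20}$$

*3) Simulating the observations.* Given the observation $\omega$ of problem (13), draw $z$ independently from the law common to all the $\mu_i$. If $U^TU\preceq\hat\Gamma$, set

$$\tilde u=U\hat\Gamma^{-1}\omega+\tilde w,\qquad\tilde w\sim\mathcal N\big(0,(1+2\tau)I-U\hat\Gamma^{-1}U^T\big).$$

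Otherwise set $\tilde u=0$. With $\tilde g=g(\tilde u,z)$, define

$$\hat c(\omega)=\hat\Phi^{-1}E[F^T\tilde g\mid\omega].$$

This rule does not depend on $i$. Since $EF^TF\preceq\hat\Phi$, the Cauchy–Schwarz inequality gives

$$\hat c^T\hat\Phi\hat c=E[\langle F\hat c,\tilde g\rangle\mid\omega]\le(\hat c^T\hat\Phi\hat c)^{1/2}\,E[|\tilde g|^2\mid\omega]^{1/2}.$$

Hence $\hat c^T\hat\Phi\hat c\le E[|\tilde g|^2\mid\omega]\le\kappa^2$, and the rule is feasible in (13). For $\omega\sim\mathcal N(\hat\Gamma b,\hat\Gamma)$ it satisfies

$$E\ell_s(\hat c(\omega))\le q-2E\langle\tilde g,Fc\rangle+E|\tilde g|^2.\tag{21}$$

For every $z$ in the event (20), the conditional law of $\tilde u$ is $\mathcal N(Ub,(1+2\tau)I)$. In model $i$, the conditional law of $u$ is $\mathcal N(E_i[u|z],(1+2\tau)I)$. By (12) and (20), the pairs $(\tilde u,z)$ and $(u,z)$ are therefore within TV distance $O(\sqrt\tau)$.

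Since $E|Fc|^2=O(1)$ by (12), replacing $\tilde g$ by $g$ in (21) costs $O(\kappa^2\sqrt\tau+\kappa\tau^{1/4})$. By (12) and (18), we can then replace $Fc$ by $E_i[p|u,z]$ at a cost $O(\kappa\sqrt\tau)$. As $g$ is a function of $(u,z)$, the inner product term is now $E_i\langle g,p\rangle$. Finally, $q\le E_i|p|^2+4\tau$. Using (19), we obtain

$$E\ell_s(\hat c(\omega))\le E_i|g-p|^2+O(\tau^{1/6})\le r(\gamma)+O(\tau^{1/6}).$$

This holds for every candidate in every realizable final list. Hence $V_0\le r(\gamma)+O(\tau^{1/6})$.

Let $V$ be the computed value of $V_0$ plus a computable multiple of $\tau^{1/6}$ large enough to cover (17). For sufficiently small $\tau$ we obtain (5), which proves Proposition 1. □

### C. Arbitrary Singular Values

We now prove Theorem 2. In this subsection the constants in $O(\cdot)$ are absolute.

Let $\gamma_1\le\gamma/3$ be small. Put $M_1=1$, and let $M_{i+1}$ be the number $M'$ of Proposition 1 for the parameters $(J,\gamma_1,M_i)$. For each $i\le n_1=\lceil\gamma_1^{-4}\rceil$, form a subproblem as follows. Delete from $\theta$ and $y$ the singular directions whose singular values lie in $(M_i,M_{i+1})$, and increase each $h_j$ by $2\gamma_1$.

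Each subproblem satisfies (4) and the hypothesis of Proposition 1. Its minimax MSE with slack $\gamma_1$ is at most $r(\gamma)$, because the deleted observations can be simulated as independent standard noise. Proposition 1 therefore provides an estimator $f_i$ and a number $V_i\le r(\gamma)+\gamma_1$. We clip $f_i$ at $\kappa=\gamma_1^{-1/2}$, and let $\eta$ be the smallest of the tolerances of these subproblems.

Let $\theta^{(i)}$, $y^{(i)}$, and $w^{(i)}$ denote the deleted components, and let $G_0^{(i)}$ be the corresponding block of $G_0$. Our estimator is the average over $i$ of $f_i+G_0y^{(i)}$. The error of the $i$th term is the error of $f_i$ in its subproblem, plus

$$G_0w^{(i)}-(B-G_0A)\theta^{(i)}.$$

The mean square of this vector is at most $e_i=|\theta^{(i)}|^2+\frac32\|G_0^{(i)}\|_F^2$.

The bands are disjoint, so $\sum_ie_i\le5/2$. Thus $e_i\le\gamma_1^2$ for all but a fraction $O(\gamma_1^2)$ of the indices. For such an index, deleting $\theta^{(i)}$ changes each quadratic form by at most $2\gamma_1$. The remaining parameter is then feasible for the subproblem, and the $i$th term has MSE at most $V_i+O(\gamma_1)$. Every other term has MSE $O(1/\gamma_1)$.

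By convexity, the average has MSE at most $\max_iV_i+O(\gamma_1)$. Choosing $\gamma_1$ to be a small multiple of $\gamma$ proves Theorem 2. □

## V. Minimax MSE Estimation With Unknown $H$

To apply Theorem 2 to (1), we first express the perturbations through quadratic constraints. We then show that the minimax MSE is not negligible on the scale (4), and that additive slack in the constraints can be absorbed by the tolerance. The constants in $O(\cdot)$ are absolute throughout this section.

Define

$$\xi=T^{1/2}x/L,\qquad W_k=Q_kT^{-1/2}/\|Q_kT^{-1/2}\|.$$

As $\Delta_k$ ranges over (2), the vector $\Delta_kQ_kx$ ranges over all vectors $\rho L\|Q_kT^{-1/2}\|\,\upsilon_k$ with $|\upsilon_k|\le(1+t)|W_k\xi|$. Put $\sigma=2\sqrt{K+1}$ and $\theta=(\xi,\upsilon_1,\dots,\upsilon_K)/\sigma$. After multiplication by $C_w^{-1/2}$, the model takes the form $y=A\theta+w$ with $x=B\theta$. The noise covariance lies in $\mathcal C_t$, and $\theta$ lies in

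$$\Omega_t=\{\theta:|\xi|\le1,\ |\upsilon_k|\le(1+t)|W_k\xi|\ \ \forall k\}.$$

This set is contained in the unit ball.

The linear minimax problem on the unit ball is, as in [1],

$$\nu=\min_G\big\{\|B-GA\|^2+\|G\|_F^2\big\}.\tag{22}$$

It can be solved within a factor of two in polynomial time, regardless of conditioning. To see this, replace the spectral norm in (22) by the Frobenius norm. The minimizer is then $G_r=BA^T(I+AA^T)^{-1}$, with a value $\nu_r\in[\nu,N\nu]$. Write $G=G_r+Y(I+AA^T)^{-1/2}$. The square root of the objective in (22) is convex and 1-Lipschitz in $Y$, and its minimizer satisfies $\|Y\|_F^2\le N\nu_r$. A subgradient method therefore suffices.

We rescale $B$ so that the computed solution $G_0$ has objective value one. Then (4) holds, $\nu\ge1/2$, and $R(t)\le2$ for all $t\le1/2$.

We will need a direction that excites all the blocks. Choose unit vectors $e_k$ with $|W_ke_k|=1$, so that $|W_k\xi|\ge|\langle e_k,\xi\rangle|$ for every $\xi$. Following Bang [17], choose signs that maximize the length of $\sum_k\pm e_k$. No single change of sign increases the length, so this sum has inner product of modulus at least one with every $e_k$. Dividing it by $K$ gives a vector $e$ with

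$$|e|\le1,\qquad|W_ke|\ge1/K\quad\text{for all }k.\tag{23}$$

**Lemma 2:** With $r_0=1/(4K\sigma)$, we have $R(0)\ge R_K:=r_0^2/(2\pi^2)$.

*Proof:* By (23), $\Omega_0$ contains the ball of radius $r_0$ centered at $(e/2,0)/\sigma$. We bound the minimax MSE on this ball by a standard argument; see [5] for bounds of this type.

Write $\|B-GA\|^2$ as the maximum of $\operatorname{Tr}\big((B-GA)X(B-GA)^T\big)$ over $X\succeq0$ with $\operatorname{Tr}X\le1$. Exchanging the minimum and the maximum in (22) gives

$$\nu=\sup_{X\succ0,\ \operatorname{Tr}X\le1}\operatorname{Tr}\big(B(X^{-1}+A^TA)^{-1}B^T\big).$$

Fix such an $X$, with eigenvalues $x_i$. Along its eigenvectors, use independent cosine-squared priors of half-widths $r_0\sqrt{x_i}$ about the center of the ball. This prior is supported in the ball, and its Fisher information matrix is $\pi^2r_0^{-2}X^{-1}$.

The van Trees inequality [18] bounds the Bayes error matrix below by the inverse of the sum of the prior and model information matrices. Here this lower bound is

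$$(\pi^2r_0^{-2}X^{-1}+A^TA)^{-1}\succeq\frac{r_0^2}{\pi^2}(X^{-1}+A^TA)^{-1}.$$

Thus $R(0)\ge r_0^2\nu/\pi^2\ge R_K$. □

We apply Theorem 2 with $J=K+1$ and the constraints

$$|\xi|^2/\sigma^2\le1/\sigma^2,\qquad\big(|\upsilon_k|^2-|W_k\xi|^2\big)/\sigma^2\le\gamma.\tag{24}$$

Then $\Omega_{t'}\subset\Theta_0$ whenever $t'\le\gamma$. With $\varrho=\sigma\sqrt{2\gamma}$, every point of $\Theta_\gamma$ satisfies

$$|\xi|\le1+\varrho,\qquad|\upsilon_k|\le|W_k\xi|+\varrho.\tag{25}$$

**Lemma 3:** For every $t\in(0,1/2]$ there is a computable $\gamma\in(0,t/2]$, depending only on $t$ and $K$, for which $r(\gamma)\le R(t)+O(t)$.

*Proof:* Take an estimator with MSE at most $R(t)+t$ on $\Omega_t\times\mathcal C_t$. Apply it to $y/(1+t)$ plus independent Gaussian noise of covariance $(1-(1+t)^{-2})I$, and multiply the result by $1+t$. The resulting noise covariance remains in $\mathcal C_t$.

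After clipping at $\kappa=t^{-1/2}$, we obtain an estimator $f$ whose MSE is at most $R(t)+O(t)$ on $(1+t)\Omega_t\times\mathcal C_t$. Its MSE is $O(1/t)$ whenever $|\theta|\le2$ and $C\in\mathcal C_t$.

Let $n_2=\lceil K/t^2\rceil$, $\beta_i=(t/(12K))^i$ for $1\le i\le n_2$, and $\bar e=(e,0)/\sigma$. Choose $\gamma\le t/2$ so that $\varrho\le\beta_{n_2}/(2K)$. Consider the average over $i$ of the estimators

$$f(y+\beta_iA\bar e)-\beta_iB\bar e.$$

The MSE of the $i$th of these at $\theta$ equals the MSE of $f$ at $\theta+\beta_i\bar e$.

Fix $\theta\in\Theta_\gamma$. By (25), $|\xi+\beta_ie|\le1+t$. Write $a_k=|W_k\xi|$. If $a_k\le\beta_i/(4K)$, then (23) gives

$$|W_k(\xi+\beta_ie)|\ge\beta_i/K-a_k\ge a_k+\varrho.$$

If $a_k\ge3\beta_i/t$, then

$$(1+t)|W_k(\xi+\beta_ie)|\ge(1+t)(a_k-\beta_i)\ge a_k+\varrho.$$

In either case the shifted point satisfies the $k$th constraint of $(1+t)\Omega_t$.

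The intervals $(\beta_i/(4K),\,3\beta_i/t)$ are disjoint. Hence $\theta+\beta_i\bar e\in(1+t)\Omega_t$ for all but at most $K$ indices $i$. The average therefore has MSE at most $R(t)+O(t)+(K/n_2)\,O(1/t)=R(t)+O(t)$. □

*Proof of Theorem 1:* Given a tolerance $t_i$, choose $\gamma$ by Lemma 3 and apply Theorem 2 to (24). Set $t_{i+1}=\min\{\gamma,\eta\}$. This produces an estimator $\hat x_i$ and a number $V_i$ with

$$R(t_{i+1})\le\mathrm{MSE}_{t_{i+1}}(\hat x_i)\le V_i\le R(t_i)+c_0t_i,\tag{26}$$

where $c_0$ is an absolute constant. Start from $t_1=\min\{\varepsilon,\ \varepsilon R_K/(2c_0)\}$. The sequence $t_i$ is decreasing and depends only on $\varepsilon$ and $K$.

All the $V_i$ lie in $[0,3]$. Among the first $\lceil6/(\varepsilon R_K)\rceil+1$ indices there is therefore one with $V_i\le V_{i+1}+\varepsilon R_K/2$. For this index, (26) at $i+1$ and Lemma 2 give

$$V_i\le R(t_{i+1})+\varepsilon R_K\le(1+\varepsilon)R(t_{i+1}).$$

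The algorithm returns $t=t_{i+1}$, $\hat x_i$, and $V_i$, with the rescaling of $B$ undone. □

## VI. Examples

We give two examples in which the estimator of Theorem 1 is substantially better than every linear estimator. Both have $T=I$ and $L=1$, and we let $C_w\to0$.

*One block.* Let $y=(1+\Delta)x+w$ be scalar, with $|\Delta|\le\rho<1$. At $x=1$, a linear estimator $gy$ has worst-case bias $\max_\pm|1-g(1\pm\rho)|\ge\rho$. Its worst-case MSE is thus at least $\rho^2$.

Now suppose that $\rho'=(1+t)\rho<1$. In the absence of noise, an observation $y\ge0$ confines $x$ to the interval from $y/(1+\rho')$ to $\min\{1,y/(1-\rho')\}$. The half-length of this interval is at most $\rho'/(1+\rho')$. Its midpoint, extended as an odd function of $y$, is Lipschitz. Hence

$$\limsup_{C_w\to0}R(t)\le\Big(\frac{\rho'}{1+\rho'}\Big)^2.$$

Take $\rho$ close to one, then $\varepsilon$ small, and then $C_w$ small. The estimator of Theorem 1 then improves on the SDP estimator of [1] by a factor arbitrarily close to 4.

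This example also shows that the tolerance cannot be removed by a continuity argument. If $\rho'\ge1$, the perturbation $\Delta=-1$ leaves only noise, and $R(t)\ge1$. Thus $R$ can grow by a factor of nearly 4 over an arbitrarily short interval of tolerances.

*Several blocks.* Let $x=(x_0,x')\in\mathbb R\times\mathbb R^2$ and $q_k=(\cos(\pi k/K),\sin(\pi k/K))$. The observations are

$$y'=x'+w',\qquad y_k=x_0+\Delta_k\langle q_k,x'\rangle+w_k,\qquad|\Delta_k|\le1,\quad1\le k\le K.$$

Estimate $x'$ by $y'$, and estimate $x_0$ by the observation $y_k$ for which $|\langle q_k,y'\rangle|$ is smallest. This gives

$$\limsup_{C_w\to0}R(t)\le\Big(\frac{(1+t)\pi}{2K}\Big)^2.$$

A linear estimate of $x_0$ has the form $\sum_kg_ky_k+\langle g',y'\rangle$. At $x=(1,0)$, its bias has modulus $|1-\sum_kg_k|$. At $x=(0,x')$, a suitable choice of signs $\Delta_k$ makes the bias at least $\sum_k|g_k|\,|\langle q_k,x'\rangle|$. The average of this expression over unit vectors $x'$ is $(2/\pi)\sum_k|g_k|$.

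The worst-case bias is therefore at least $2/(\pi+2)$. For small noise, the worst-case MSE of every linear estimator exceeds $K^2R(t)/50$, whereas the estimator of Theorem 1 attains $(1+\varepsilon)R(t)$.

## Appendix: Proof of Lemma 1

We first obtain the two alternatives by duality. We then bound the sizes, and finally discuss the computation.

Consider the problem of maximizing

$$\mathcal D=\sum_{i=1}^{n_0}\min_{\mu\in\mathcal M}E_\mu\Big[\phi_i+\sum_{k=1}^4\lambda_{ik}(\psi_{ik}-1)\Big].\tag{27}$$

The variables are weights $\lambda_{ik}\in[1/(4n_0),1]$, tests $\psi_{ik}\in\mathcal T_k$ of candidate $i$, and quadratics $\phi_i(z)$ with $\sum_i\phi_i=0$.

Use as coordinates $\lambda_{ik}$, $\phi_i$, $\lambda_{i1}\psi_{i1}$, $\lambda_{i2}\psi_{i2}$, $\lambda_{i3}U_i'$, and $\lambda_{i4}F_i'$. The feasible set is then convex. The expectations in (27) are concave in these coordinates, because $|x|^2/\lambda$ is jointly convex, and they are affine in $\mu$. Since $\mathcal M^{n_0}$ is compact and convex, Sion's minimax theorem [19] allows us to exchange the supremum with the minima.

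*The alternatives.* Suppose that $\sup\mathcal D\le2$. Then there are points $\mu_i$ for which the sum of the expectations in (27) is at most $2$ for every choice of the variables. The $\phi_i$ are unrestricted apart from their sum, so every quadratic in $z$ has the same expectation under all the $\mu_i$. The Gaussian laws of $z$ therefore coincide.

Each family of tests contains zero. Give one arbitrary test $\psi$ of candidate $i$ weight one, and take all the other tests to be zero, with weight $1/(4n_0)$. This yields $(E_{\mu_i}\psi-1)-1\le2$. Hence the list is realizable.

Suppose instead that we have a point with $\mathcal D\ge1$. By adding to the $\phi_i$ constants that sum to zero, we can make each minimum in (27) at least $1/n_0$. If none of the four tests of candidate $i$ fails under $\mu$, then $E_\mu\phi_i\ge1/n_0$, as required.

*Bounds on the sizes.* We may first normalize the constant terms of the $\phi_i$ to zero, since this does not change $\mathcal D$. We show that every point with $\mathcal D\ge0$ then has bounded size.

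The tests in $\mathcal T_1$ and $\mathcal T_2$ have bounded expectations on $\mathcal M$, and so do $|a-Ub|^2$ and $|p-Fc|^2$. For the other two families,

$$\begin{aligned}3\tau\psi_{i3}&\le2|a-Ub|^2-\tfrac12|U_i'|^2+2\langle w_l,U_i'\rangle,\\3\tau\psi_{i4}&\le2|p-Fc|^2-\tfrac12|F_i'|^2.\end{aligned}$$

Consequently there is a bounded $\Lambda_1$ such that, for all $\mu_1,\dots,\mu_{n_0}\in\mathcal M$,

$$\sum_iE_{\mu_i}\Big[\frac{|U_i'|^2+|F_i'|^2}{24n_0\tau}-\phi_i-\frac{2\lambda_{i3}}{3\tau}\langle w_l,U_i'\rangle\Big]\le\Lambda_1.\tag{28}$$

For $|\theta|\le1$, put $\mu^\theta=(\theta,\theta\theta^T,I)$. Take all the $\mu_i$ equal to $\mu^\theta$. The $\phi_i$ cancel, and the inner products in (28) have zero mean. For an affine map $f_0+F_1z$,

$$E_{\mu^\theta}|f_0+F_1z|^2=|f_0+F_1\theta_h|^2+\|F_1A_h^{-1}\|_F^2.$$

Letting $\theta$ vary bounds the size of $F_i'$. It also bounds every term in the size of $U_i'$ except the nuclear norm.

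Next take $\mu_i=\mu$, and $\mu_j=\mu^0$ for all $j\ne i$. Discarding nonnegative terms in (28) gives

$$E_\mu\phi_i-E_{\mu^0}\phi_i+\frac{2\lambda_{i3}}{3\tau}E_\mu\langle w_l,U_i'\rangle\ge-\Lambda_1.\tag{29}$$

Write $\phi_i=z^TD_iz+2g_i^Tz$. With $\mu=\mu^\theta$, (29) reads $\theta_h^TD_i\theta_h+2g_i^T\theta_h\ge-\Lambda_1$. These expressions sum to zero over $i$, so each is also at most $n_0\Lambda_1$. Hence $\|D_i\|$ and $|g_i|$ are bounded.

Finally, take $\mu=(0,0,I+\tau Y)$, where $Y$ is symmetric and $\|Y\|\le1$. If $U_{i1}'$ denotes the linear part of $U_i'$, then (29) becomes

$$\tau\operatorname{Tr}\big(Y_{hh}A_h^{-1}D_iA_h^{-1}\big)+\tfrac23\lambda_{i3}\operatorname{Tr}\big(U_{i1}'A_h^{-1}Y_{hl}\big)\ge-\Lambda_1.$$

Choose $Y$ supported first on the high diagonal block, and then on the off-diagonal blocks. By the duality between the spectral and nuclear norms, both $\|A_h^{-1}D_iA_h^{-1}\|_*$ and $\|U_{i1}'A_h^{-1}\|_*$ are bounded.

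All the minima in (27) are now bounded. The constants added to the $\phi_i$ in the second alternative are therefore bounded as well.

*Computation.* By these bounds, we may restrict (27) to a Euclidean ball whose radius is a bounded multiple of $\sqrt N$. The remaining constraints are linear matrix inequalities; in particular, $\mathcal T_1$ is parametrized by nonnegative weights and two positive semidefinite $d\times d$ matrices.

The matrices $A_l$, $A_h^{-1}$, $B_1$, $G$, and $S_j$ have bounded spectral norms, and the dictionaries have bounded size. The objective is therefore Lipschitz on this ball, with a constant that is a bounded multiple of a polynomial in $N$. Evaluating it and a supergradient amounts to linear minimization over $\mathcal M$, a set given by linear matrix inequalities whose inner and outer radii obey bounds of the same kind.

The ellipsoid method [20] thus solves (27) to accuracy $1/4$ in a bounded multiple of $N^{O(1)}$ operations. It either finds a point with $\mathcal D\ge1$ or establishes that $\sup\mathcal D\le2$. □
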